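\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Mp}{\mathcal M_{\rm pw}}
\newcommand{\Mun}{\mathcal M_{\cup}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\expit}{\operatorname{expit}}

\title{On Estimation of the Relative Risk and Risk Difference\\ When Both Nuisance Models Are Misspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of the conditional relative risk and risk difference require one of two nuisance models to be correct for the whole population. We ask only that at each covariate value one of them be correct. The regions on which they hold are unknown, and no smoothness is assumed. We construct an estimator that agrees with the usual one in the union model and is root-$n$ consistent and asymptotically normal on an open dense subset of the larger model. There it attains the local asymptotic minimax bound, which can strictly exceed the usual semiparametric bound. For continuous covariates we determine exactly where locally uniform root-$n$ estimation is possible. Admitting a third nuisance model in the same way destroys uniform consistency.
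\end{abstract}

\section{Introduction}

The relative risk (RR) and risk difference (RD) are among the most easily interpreted measures of association between a binary exposure $A$ and a binary outcome $Y$. Given covariates $V$, write $p_a(v)=P(Y=1\mid A=a,V=v)$ and $e(v)=P(A=1\mid V=v)$. Then
\[
{\rm RR}(v)=p_1(v)/p_0(v),\qquad {\rm RD}(v)=p_1(v)-p_0(v).
\]
Let $\theta$ denote either $\log{\rm RR}$ or $\operatorname{arctanh}{\rm RD}$, and let $\phi=\log[p_0p_1/\{(1-p_0)(1-p_1)\}]$ be the log odds product. Richardson, Robins and Wang (2017), henceforth RRW, showed that $(\theta,\phi)\mapsto(p_0,p_1)$ is a smooth bijection from $\mathbb R^2$ to $(0,1)^2$. They proposed the models
\begin{align}
\theta(V)&=\alpha^TW,\label{target}\\
\phi(V)&=\beta^TZ,\label{op}\\
e(V)&=\expit(\gamma^TX),\label{ps}
\end{align}
for given functions $W=w(V)$, $Z=z(V)$ and $X=x(V)$. Their main result (Theorem 3.2) concerns the \emph{union model}, in which \eqref{target} holds together with at least one of \eqref{op} and \eqref{ps}. Under positivity and regularity conditions, it gives an estimator $\widehat\alpha_{DR}$ that is regular and asymptotically linear (RAL) in that model.

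The estimating function goes back to Robins, Mark and Newey (1992). Dukes and Vansteelandt (2018) and Yin et al.\ (2022) treat more general exposures. In related problems, better fitting of the nuisance models reduces variance or bias (Rotnitzky et al., 2012; Vermeulen and Vansteelandt, 2015), and several candidate models may be used at once (Han and Wang, 2013). Three difficulties remain.

\begin{enumerate}
\item[{\bf (I)}] {\bf One model must be correct everywhere}: suppose that \eqref{ps} fails only among the youngest patients and \eqref{op} only among the oldest. Every patient is then described by a correct model, but the law is outside the union model.
\item[{\bf (II)}] {\bf Fitting spreads the error}: in this situation the fitted values of $\beta$ and $\gamma$ are distorted by the patients for whom the models fail. Both fits are then typically wrong for everyone, and $\widehat\alpha_{DR}$ is in general inconsistent.
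\item[{\bf (III)}] {\bf Flexible methods need rates}: root-$n$ results for higher-order influence functions, debiased machine learning and their refinements require a rate of estimation or approximation for at least one nuisance function (Robins et al., 2008; Chernozhukov et al., 2018; van der Laan et al., 2024; Gu et al., 2026). For the partially linear model, Gu (2026) obtains the minimax rate $n^{-1/2}+\delta_1\delta_2+\delta_s^2$, where $\delta_1,\delta_2$ are the $L_2$ approximation errors for the two nuisance functions and $\delta_s$ is the stochastic error of the learner. For two misspecified parametric models, $\delta_1\delta_2$ is a positive constant.
\end{enumerate}

We address (I) by replacing the union model with a \emph{patchwise model}, in which the identity of the correct nuisance model may change arbitrarily with $v$. We address (II) by estimating $(\alpha,\beta,\gamma)$ jointly from one conditional moment restriction, which holds whichever model is correct at $v$. A nonparametric fit is used only to select a root and to choose weights. It need not converge at any rate, so (III) does not arise. We then prove that the resulting variance cannot be improved and that, for continuous covariates, our nondegeneracy condition is necessary.

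Section \ref{sec:model} introduces the patchwise model. Section \ref{sec:est} gives the estimator and the lower bounds, Section \ref{sec:ex} works through an example, and Section \ref{sec:disc} concludes. Proofs are in the Supplementary Materials.

\section{Patchwise nuisance model specification}\label{sec:model}

We observe $n$ independent copies of $O=(V,A,Y)$, with $V\in\mathbb R^d$. The functions $w,z,x$ are bounded and measurable, and $\xi=(\alpha,\beta,\gamma)$ ranges over a product $\Xi$ of three closed balls of positive radius. Let $\M$ be the set of laws $P$ such that $e,p_0,p_1\in(0,1)$ almost surely, $E(WW^T)$ is nonsingular, and \eqref{target} holds for some $\alpha=\alpha(P)$ in the first ball. We write $\|Q-P\|$ for total variation distance.

We say that $\xi\in\Xi$ \emph{represents} $P\in\M$ if $\alpha=\alpha(P)$ and
\begin{equation}\label{pw}
\text{for almost every $v$:}\qquad \phi(v)=\beta^Tz(v)\quad\text{or}\quad e(v)=\expit\{\gamma^Tx(v)\}.
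\end{equation}
The patchwise model $\Mp$ consists of the laws that have a representation. The union model $\Mun\subset\Mp$ requires the same alternative in \eqref{pw} to hold for almost every $v$.

Let $e_\xi(V)=\expit(\gamma^TX)$, and let $b_\xi(V)$ be the baseline risk corresponding to $(\theta,\phi)=(\alpha^TW,\beta^TZ)$. For fixed $\theta$, $\phi$ has a positive derivative in $p_0$, so $b_\xi$ has a positive derivative in $\beta^TZ$. As in RRW, let $H(\alpha)=Y\exp(-A\alpha^TW)$ for the RR and $H(\alpha)=Y-A\tanh(\alpha^TW)$ for the RD. Put
\[
R=A-e_\xi(V),\qquad T=H(\alpha)-b_\xi(V),\qquad m(\xi)=RT.
\]
The three linear predictors range over a compact set, so $m$ and its derivatives in $\xi$ of any fixed order are bounded. Also $|m|$ is bounded away from zero, because $T$ equals $Y$ minus the risk implied by $\xi$, multiplied by $\exp(-A\alpha^TW)$ in the case of the RR.

Let $\pi=\pi(v)$ be the $2\times2$ table of probabilities of $(A,Y)$ given $V=v$. For fixed $(v,\xi)$, the functions $1,R,T,RT$ form a basis for the functions of $(A,Y)$. Hence
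\[
u=(u_1,u_2,u_3)=(E_\pi R,\ E_\pi T,\ E_\pi m)
\]
are affine coordinates for $\pi$. By compactness, this change of coordinates and its inverse are Lipschitz uniformly in $(v,\xi)$. We have $u_1=e-e_\xi$ and
\begin{equation}\label{cov}
u_3-u_1u_2=\Cov_\pi\{A,H(\alpha)\}=e(1-e)\,[E_\pi\{H(\alpha)\mid A=1\}-p_0].
\end{equation}
A table with positive cells therefore satisfies \eqref{target} if and only if $u_3=u_1u_2$. In that case $u_2=p_0-b_\xi$, which vanishes exactly when \eqref{op} holds. Thus \emph{$\xi$ represents $P$ if and only if $u(V)$ lies almost surely on the $u_1$-axis or the $u_2$-axis}. In particular, every representation satisfies
\begin{equation}\label{cmr}
E\{m(\xi)\mid V\}=0 .
\end{equation}

RRW use $m$ to estimate $\alpha$ alone. When both nuisance models fail somewhere, \eqref{cmr} also carries information about $\beta$ and $\gamma$. Define
\[
D=E_\pi(\partial m/\partial\xi),\qquad \Omega=E_\pi(m^2),\qquad J=E\{D(V)D(V)^T/\Omega(V)\}.
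\]
At a representation, differentiation gives, for $h=(h_\alpha,h_\beta,h_\gamma)$,
\begin{equation}\label{D}
h^TD=-e(1-e_\xi)\,\kappa\,h_\alpha^TW-u_1\,h^T\frac{\partial b_\xi}{\partial\xi}-u_2\,h^T\frac{\partial e_\xi}{\partial\xi},
\end{equation}
where $\kappa=p_0$ for the RR and $\kappa=1-\tanh^2(\alpha^TW)$ for the RD. Information about $\beta$ comes only from the region where the propensity model fails, and there the odds product model is correct. The same is true of $\gamma$ with the roles reversed.

Call $P\in\Mp$ \emph{nondegenerate} if it has exactly one representation $\dot\xi$, this lies in the interior of $\Xi$, and $J$ is nonsingular at $\dot\xi$. We then write $\Sigma(P)$ for the $\alpha$-block of $J^{-1}$. At such a law both nuisance models are misspecified, since a law in $\Mun$ leaves $\beta$ or $\gamma$ free. Some of our results use the following condition.
\begin{itemize}
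\item[(C)] Every nontrivial linear combination of the components of $W$ is almost surely nonzero, and likewise for $Z$ and for $X$.
\end{itemize}
It holds, for instance, if $V$ has a density and each of $w,z,x$ consists of linearly independent polynomials on its support.

\begin{theorem}\label{thm:generic}
{\rm (a)} Fix an atomless law of $V$ under which $E(WW^T)$, $E(ZZ^T)$ and $E(XX^T)$ are nonsingular. Among the laws in $\Mp$ with this marginal, the nondegenerate ones form an open dense set in total variation.

{\rm (b)} Let $P\in\Mp\setminus\Mun$ satisfy {\rm (C)} and have an interior representation. Then $P$ is nondegenerate if the two alternatives in \eqref{pw} hold simultaneously with positive probability. It is also nondegenerate if, with positive probability, the conditional law of $\pi(V)$ given $(W,Z,X)$ is not concentrated on two points.
\end{theorem}

By (a), the union model is nowhere dense in the patchwise model. Part (b) covers the example in (I) when both models hold in middle age.

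We end this section by relating the construction to earlier work. The product form of the bias is well known (Robins and Rotnitzky, 2001; Rotnitzky et al., 2021), and \eqref{cmr} is an immediate consequence of it. The problem here is that $\beta$, $\gamma$ and the regions are all unknown. The coordinates $u$ are in the spirit of the ruled surfaces of Fienberg and Gilbert (1970). Sequential double robustness (Luedtke et al., 2017) lets the correct model change between time points, but these are known and each has its own models.

\section{Semiparametric estimation}\label{sec:est}

Set aside $n_0=\lceil n/\log n\rceil$ observations, and let $\Pn$ denote the average over the remaining $n_1$. Let $K(v)$ be the function $s\mapsto\exp(is^Tv)$, regarded as a unit vector in $L_2$ of the standard Gaussian measure on $\mathbb R^d$. By uniqueness of Fourier transforms, $E\{K(V)f(V)\}=0$ for an integrable $f$ only if $f(V)=0$ almost surely. Put $G_n(\xi)=\Pn\{K(V)m(\xi)\}$, so that
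\[
\|G_n(\xi)\|^2=n_1^{-2}\sum_{i,j}\exp(-|V_i-V_j|^2/2)\,m_i(\xi)m_j(\xi).
\]
Criteria of this kind are due to Bierens (1982); see also Dom\'inguez and Lobato (2004). Let $\lambda_n=1/\log n$. Our estimator $\widehat\alpha$ is defined in four steps, with all minimizers chosen measurably.

\begin{enumerate}
\item \emph{Check the union model.} Compute
\[
S_n=\min_{\xi\in\Xi}\ \min\big\{\|\Pn(KR)\|,\ \|\Pn(KT)\|+\|G_n(\xi)\|\big\}.
\]
If $S_n\le n^{-1/2}\log n$, return $\widehat\alpha=\widehat\alpha_{DR}$. Otherwise continue.

\item \emph{Obtain a rough fit.} Fix nested finite partitions of $\mathbb R^d$ that generate the Borel sets, the $n$th having $k_n=o(n_0)$ sets. Let $\widehat\pi(v)$ be the empirical table of those set-aside observations that lie in the same set as $v$, or any table if there are none. Let $\check\alpha$ minimize $\Pn[\Cov_{\widehat\pi(V)}\{A,H(\alpha)\}^2]$.

\item \emph{Fit the three models jointly.} Let $\widetilde\xi$ minimize $\|G_n(\xi)\|+\lambda_n|\alpha-\check\alpha|$ over $\Xi$.

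\item \emph{Reweight.} Evaluate $D$ and $\Omega$ at $(\widetilde\xi,\widehat\pi)$ to obtain $\widehat D$ and $\widehat\Omega$, and put
\[
\widehat J=\Pn(\widehat D\widehat D^T/\widehat\Omega),\qquad
\widehat\xi=\widetilde\xi-\widehat J^{-1}\Pn\{\widehat D\,m(\widetilde\xi)/\widehat\Omega\}.
\]
If $\widehat J$ is singular or the update is longer than $\lambda_n$, put $\widehat\xi=\widetilde\xi$ instead. Return the $\alpha$-component of $\widehat\xi$.
\end{enumerate}

Step 4 is the usual estimation of optimal instruments (Chamberlain, 1987; Newey, 1990). The penalty in Step 3 guards against solutions of \eqref{cmr} with the wrong $\alpha$. Because the norm of $G_n$ is not squared, the penalty does not transmit the possibly slow rate of $\check\alpha$.

We also allow \eqref{pw} to hold only approximately. For $Q\in\M$ define
\[
\Delta(Q)=\min_{\xi\in\Xi:\ \alpha=\alpha(Q)}E_Q\big|\{e(V)-e_\xi(V)\}\{p_0(V)-b_\xi(V)\}\big|,
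\]
where $e$ and $p_0$ are those of $Q$. Thus $\Delta(Q)=0$ if and only if $Q\in\Mp$. The following is our main result.

\begin{theorem}\label{thm:main}
For both the RR and the RD:
\begin{enumerate}
\item[\rm (a)] $\sup_{P\in\Mun}P(\widehat\alpha\ne\widehat\alpha_{DR})\to0$.
\item[\rm (b)] $\widehat\alpha$ is consistent at every $P\in\Mp\setminus\Mun$.
\item[\rm (c)] Let $P$ be nondegenerate, and let ${\rm IF}$ be the $\alpha$-component of $-J^{-1}D\,m(\dot\xi)/\Omega$. Let $Q_n\in\M$ be any sequence with $\|Q_n-P\|\to0$ and $\Delta(Q_n)=o(1/\log n)$. Then, under $Q_n$,
\[
\widehat\alpha-\alpha(Q_n)=\frac1n\sum_{i=1}^n\{{\rm IF}(O_i)-E_{Q_n}{\rm IF}\}+o_p(n^{-1/2})+O_p\{\Delta(Q_n)\},
\]
and $\widehat J\to J$ in probability. If $\Delta(Q_n)=o(n^{-1/2})$, then $n^{1/2}\{\widehat\alpha-\alpha(Q_n)\}$ converges in law to $N\{0,\Sigma(P)\}$. In particular, $\widehat\alpha$ is RAL at $P$ in $\Mp$.
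\end{enumerate}
\end{theorem}

\begin{remark}
By (a), $\widehat\alpha$ inherits the regularity and local efficiency of $\widehat\alpha_{DR}$ in the union model whenever these hold. Any other estimator may be used in Step 1. Parts (b) and (c) need neither (C) nor probabilities bounded away from zero. In (c), $Q_n$ may approach $P$ arbitrarily slowly, so the conclusion is stronger than regularity.
\end{remark}

\begin{remark}
By the Cauchy--Schwarz inequality, $\Delta(Q)$ is at most the product of the $L_2$ approximation errors of the two nuisance models. Near a nondegenerate law, (c) therefore replaces the term $\delta_1\delta_2$ in (III), which does not tend to zero, by one that vanishes on $\Mp$. This does not conflict with worst-case lower bounds, in which both errors may occur at the same covariate values.
\end{remark}

The plane $u_3=0$ is much larger than the union of two axes, so one might expect \eqref{cmr} to discard information. The next theorem shows that none of this information can be recovered. Our lower bounds assume:
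\begin{itemize}
\item[(P)] $P\in\Mp$ has an interior representation, the law of $V$ is atomless, and the four cells of $\pi(V)$ are almost surely at least some $\sigma>0$.
\end{itemize}
Let $\ell\ge0$ be a bounded continuous loss with convex sublevel sets symmetric about zero. Let $\mathcal R(P)$ be its mean under $N\{0,\Sigma(P)\}$, and put $\mathcal N(\epsilon)=\{Q\in\Mp:\|Q-P\|\le\epsilon\}$.

\begin{theorem}\label{thm:eff}
Let $P$ be nondegenerate and satisfy {\rm (P)}, and let $\bar\alpha_n$ be any estimator.

{\rm (a)} If $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$, then
\[
\liminf_{n\to\infty}\sup_{Q\in\mathcal N(\epsilon_n)}E_Q\,\ell[n^{1/2}\{\bar\alpha_n-\alpha(Q)\}]\ \ge\ \mathcal R(P).
\]
For $\bar\alpha_n=\widehat\alpha$, the supremum converges to $\mathcal R(P)$.

{\rm (b)} For every $\epsilon>0$ there is a single law $Q\in\mathcal N(\epsilon)$ such that
\[
\limsup_{n\to\infty}E_Q\,\ell[n^{1/2}\{\bar\alpha_n-\alpha(Q)\}]\ \ge\ \mathcal R(P)-\epsilon .
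\]
It has the same law of $V$ as $P$, and its cells have a positive lower bound that does not depend on $\epsilon$.
\end{theorem}

For continuous covariates, nondegeneracy is also necessary.

\begin{theorem}\label{thm:nec}
Let $P$ satisfy {\rm (P)} and {\rm (C)} but fail to be nondegenerate. If $n^{1/2}\epsilon_n\to\infty$, then for every estimator $\bar\alpha_n$ and every $L>0$,
\[
\liminf_{n\to\infty}\sup_{Q\in\mathcal N(\epsilon_n)}Q\{n^{1/2}|\bar\alpha_n-\alpha(Q)|\ge L\}\ \ge\ 1/2 .
\]
\end{theorem}

\begin{remark}
Under (P) and (C), estimation at rate $n^{-1/2}$, uniformly over the neighborhoods in Theorem \ref{thm:eff}(a), is therefore possible if and only if $P$ is nondegenerate. Laws in $\Mun$ are degenerate, so the uniformity in Theorem \ref{thm:main}(c) cannot be extended to them.
\end{remark}

Multiply robust estimators allow several candidate models, provided that one is correct everywhere. There is no patchwise analogue, even if the extra candidate has no unknown parameters. Given an interior representation $\xi$ of $P$, let $e^\dagger$ be a known function that is bounded away from $0$, $1$ and $e_\xi$. Let $\M^\dagger$ be defined as $\Mp$ is, with $e(v)=e^\dagger(v)$ as a third alternative in \eqref{pw}.

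\begin{theorem}\label{thm:max}
Let $P$ satisfy {\rm (P)}. There are $t_0,C>0$ such that, for every $t\in(0,t_0]$, every $n$ and every estimator $\bar\alpha_n$,
\[
\sup\Big[Q\{|\bar\alpha_n-\alpha(Q)|\ge t/2\}:\ Q\in\M^\dagger,\ \|Q-P\|\le Ct,\ \Delta(Q)\le Ct\Big]\ \ge\ 1/2 .
\]
The same holds if the third alternative is $\phi(v)=\phi^\dagger(v)$, for a known bounded $\phi^\dagger$ that is bounded away from $\beta^Tz$.
\end{theorem}

Taking $t$ fixed shows that no estimator is uniformly consistent on any neighborhood of $P$ in $\M^\dagger$. Taking $t\to0$ shows that the linear dependence on $\Delta$ in Theorem \ref{thm:main}(c) is optimal.

\section{An example}\label{sec:ex}

Consider the RD with $W=Z=X=1$ and $V$ uniform on $[0,1]$, and let $\Xi$ be a product of large balls about zero. Divide $[0,1]$ into three measurable sets $F_0,F_1,F_2$ of equal probability, unknown to the analyst, and let
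\[
\begin{array}{c|ccc}
 & F_0 & F_1 & F_2\\ \hline
e & 1/2 & 3/4 & 1/2\\
p_0=p_1 & 1/2 & 1/2 & 3/4
\end{array}
\]
This law is represented by $\dot\xi=0$, and it is nondegenerate by Theorem \ref{thm:generic}(b).

Here $\tanh(\widehat\alpha_{DR})$ is the crude risk difference. It converges to $\Cov(A,Y)/\operatorname{Var}(A)=(-1/144)/(35/144)=-1/35$, although the exposure has no effect. Every doubly robust estimator that uses $V$ only through $(W,Z,X)$ has the same limit, because it must be consistent when $(A,Y)$ has this marginal table and is independent of $V$.

At $\dot\xi$ we have $\Omega=1/16$, and \eqref{D} gives $D=-(1/4,\ u_1/8,\ u_2/4)^T$, with $u_j=1_{F_j}/4$ for $j=1,2$. The residual of $D_\alpha/\Omega^{1/2}=-1$ after projection on the other two components is $-1_{F_0}$. Hence $\Sigma(P)=1/P(F_0)=3$, and $n^{1/2}\widehat\alpha$ converges to $N(0,3)$ however irregular the three sets are.

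By comparison, the efficient score of RRW (Theorem 3.1) has variance $E[e(1-e)/\{p_0(1-p_0)\}]=37/36$ at this law. The usual semiparametric bound is thus $36/37$. That bound is continuous in total variation on laws with a common marginal for $V$ and cells bounded below. By Theorem \ref{thm:eff}(b), no estimator attains it at all nearby patchwise laws, whatever method is used to learn the nuisance functions.

\section{Discussion}\label{sec:disc}

We have shown that the choice between the two nuisance models in the theorem of RRW may be made separately at each covariate value, without knowing how it is made. At nondegenerate laws the rate remains $n^{-1/2}$. The best variance is Chamberlain's bound for \eqref{cmr}, because a fine mixture of points on the two axes cannot be distinguished from a point in the plane that they span.

Our results are asymptotic and assume bounded regressors of fixed dimension. The criterion in Step 3 is not convex, and we have not studied finite sample performance. The normal approximation may be poor near degenerate laws, for instance when one nuisance model is almost correct. Conservative inference remains available there. If $|m|\le\bar m$, then $E\|G_n(\xi)\|^2\le\bar m^2/n_1$ at any representation. By Markov's inequality, the set $\{\alpha:\min_{\beta,\gamma}\|G_n(\xi)\|\le\bar m(an_1)^{-1/2}\}$ therefore has coverage at least $1-a$ throughout $\Mp$, at every sample size.

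\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

Dukes, O. and Vansteelandt, S. (2018). A note on G-estimation of causal risk ratios. \emph{Am. J. Epidemiol.} 187, 1079--1084.

Fienberg, S. E. and Gilbert, J. P. (1970). The geometry of a two by two contingency table. \emph{J. Amer. Statist. Assoc.} 65, 694--701.

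Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58, 809--837.

Richardson, T. S., Robins, J. M. and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. \emph{J. Amer. Statist. Assoc.} 112, 1121--1130. arXiv:1510.02430.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

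Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer.'' \emph{Statist. Sinica} 11, 920--936.

Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika} 99, 439--456.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.

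van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{J. Amer. Statist. Assoc.} 110, 1024--1036.

Yin, J., Markes, S., Richardson, T. S. and Wang, L. (2022). Multiplicative effect modelling: the general case. \emph{Biometrika} 109, 559--566.

\endgroup

\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Statements about functions of $v$ hold almost everywhere. The constant $C$ may change from line to line.

\section{Proof of Theorem \ref{thm:generic}}\label{sec:pfgeneric}

\noindent{\it Part (a)}

Openness is proved at the end of Section \ref{sec:pfmain}. For density, let $\xi$ represent $P$. We may assume that $\xi$ is interior. Otherwise move it slightly inward, and at each $v$ update $\theta$ and one correctly modeled nuisance function, leaving the other unchanged. The change in $P$ is small by dominated convergence.

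We first find a bounded $g(V)$ that agrees with no linear combination of $(X,Z)$ on a set of positive probability. Let $U$ be a uniformly distributed function of $V$, and let $k$ be the dimension of $(X,Z)$. Suppose that, for every $s\in(0,1)$, $\exp(sU)$ agrees with such a combination on a set of positive probability. Infinitely many of these sets have probability above a common positive number, so some $k+1$ of them intersect with positive probability. On the intersection, $k+1$ distinct exponentials are linearly dependent. This is impossible, since a nontrivial exponential sum has finitely many real zeros. So some $g=\exp(sU)$ will do.

By Lyapunov's convexity theorem there are disjoint sets $F_0,F_1,F_2$ of arbitrarily small probability, on each of which the three second moment matrices are nonsingular. Keeping $\theta$ fixed, redefine $(\phi,\operatorname{logit}e)$ as $(\beta^TZ,\gamma^TX)$ on $F_0$, as $(\beta^TZ,g)$ on $F_1$, and as $(g,\gamma^TX)$ on $F_2$. The new law is represented by $\xi$. Any representation must satisfy \eqref{op} on $F_1$ and \eqref{ps} on $F_2$, and so equals $\xi$. If $Jh=0$, then $h^TD=0$. Reading \eqref{D} on $F_0$, $F_1$ and $F_2$ in turn gives $h_\alpha=0$, $h_\beta=0$ and $h_\gamma=0$.

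\medskip\noindent{\it Part (b)}

Let $\xi$ be the given representation. Since $P\notin\Mun$, both $\{u_1\ne0\}$ and $\{u_2\ne0\}$ have positive probability.

Suppose that $\xi'\ne\xi$ also represents $P$. If $\gamma'=\gamma$, then $\beta'^TZ=\beta^TZ$ on $\{u_1\ne0\}$, and (C) gives $\xi'=\xi$. Hence $\gamma'\ne\gamma$, and similarly $\beta'\ne\beta$. By (C) and \eqref{pw}, $(\phi,e)$ is then almost surely either $(\beta'^TZ,e_\xi)$ or $(\beta^TZ,e_{\xi'})$.

Suppose instead that $Jh=0$ for some $h\ne0$, so that $h^TD=0$. If $h_\alpha=0$, then \eqref{D} and (C) give $h_\beta=0$ from $\{u_1\neq0\}$ and $h_\gamma=0$ from $\{u_2\ne0\}$. Hence $h_\alpha\ne0$. By its definition, $h^TD$ is an affine function of $u$ with coefficients determined by $(W,Z,X)$. By \eqref{D} and (C), it is nonzero at $u=0$. It therefore has at most one zero on each axis.

In both cases $u(V)$ is confined to at most two nonzero points determined by $(W,Z,X)$. Either hypothesis of (b) excludes this. \qed

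\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\noindent{\it Proof of agreement in the union model}

If $P\in\Mun$, then for some $\xi$ either $KR$ has mean zero, or both $KT$ and $Km$ do. These are bounded random elements of a Hilbert space, so $ES_n^2\le C/n$, with $C$ independent of $P$. Hence $P(S_n>n^{-1/2}\log n)\le C/\log^2n$, which proves (a).

\medskip\noindent{\it Proof of consistency}

For now let $P$ be any law in $\Mp\setminus\Mun$, with tables $\pi$. Let $Q_n$ be as in (c), with tables $\pi_n$; for (b), take $Q_n=P$. Write $\alpha_n=\alpha(Q_n)$, $\Delta_n=\Delta(Q_n)$ and $d_n=\|Q_n-P\|$. Let $\xi_n$ attain the minimum defining $\Delta_n$. Stochastic limits are under $Q_n$.

Let $\widehat P$ be the empirical law of the set-aside sample. For each set $F$ of the partition and each $(a,y)$, we have $\widehat P(F)\widehat\pi_{ay}(F)=\widehat P(F,a,y)$. Therefore
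\[
|P(F)\widehat\pi_{ay}(F)-P(F,a,y)|\le|\widehat P(F)-P(F)|+|\widehat P(F,a,y)-P(F,a,y)|.
\]
By the Cauchy--Schwarz inequality, the sum over $F$ has mean at most $2(k_n/n_0)^{1/2}+4d_n$. The conditional means of $\pi(V)$ given the partitions converge to $\pi(V)$ in $L_1(P)$ by martingale convergence. Thus
\begin{equation}\label{pihat}
\int|\widehat\pi-\pi|\,dP=o_p(1).
\end{equation}

Let $f(O;\xi,\pi)$ be bounded and uniformly Lipschitz in $\xi$ and in the table $\pi$, with values in a separable Hilbert space. Then
\begin{equation}\label{ulln}
\sup_{\xi\in\Xi}\big\|\Pn f\{O;\xi,\widehat\pi(V)\}-E_Pf\{O;\xi,\pi(V)\}\big\|=o_p(1).
\end{equation}
To see this, condition on the set-aside sample and apply Chebyshev's inequality on a finite net of $\Xi$. Then replace $Q_n$ by $P$ at cost $O(d_n)$, and use \eqref{pihat}.

By \eqref{ulln}, $S_n$ converges to its population version. If that were zero, then by compactness some $\xi$ would give $u_1=0$ almost surely, or $u_2=u_3=0$ almost surely. By \eqref{cov}, either implies $P\in\Mun$. So Steps 2--4 are used with probability tending to one.

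Let $\Gamma(\alpha)=E_P[\Cov_{\pi(V)}\{A,H(\alpha)\}^2]$. By \eqref{cov}, this continuous function vanishes only at $\alpha(P)$. Hence \eqref{ulln} gives $\check\alpha\to\alpha(P)$. Next let $\mu_n$ be the minimum of the laws of $V$ under $P$ and $Q_n$. It has mass at least $1-d_n$, and
\begin{equation}\label{tables}
\int|\pi_n-\pi|\,d\mu_n\le Cd_n .
\end{equation}
Indeed, if $\nu$ and $\nu_n$ are densities of those two laws, then $\nu|\pi_n-\pi|\le|\nu_n\pi_n-\nu\pi|+|\nu_n-\nu|$. Since $\Cov_{\pi_n}\{A,H(\alpha_n)\}=0$, it follows that $\Gamma(\alpha_n)=O(d_n)$. Hence $\alpha_n\to\alpha(P)$.

Under $Q_n$, the conditional mean of $m(\xi_n)$ has $L_1$ norm $\Delta_n$, by \eqref{cov}. So $\|G_n(\xi_n)\|=O_p(\rho_n)$, where $\rho_n=n^{-1/2}+\Delta_n=o(\lambda_n)$. By the definition of $\widetilde\xi$,
\begin{equation}\label{basic}
\|G_n(\widetilde\xi)\|+\lambda_n|\widetilde\alpha-\check\alpha|\le\|G_n(\xi_n)\|+\lambda_n|\alpha_n-\check\alpha|=o_p(\lambda_n).
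\end{equation}
Thus $\widetilde\alpha\to\alpha(P)$. As $|\widehat\xi-\widetilde\xi|\le\lambda_n$, this proves (b).

\medskip\noindent{\it Proof of the rate of the joint fit}

Now let $P$ be nondegenerate, and write $G_Q(\xi)=E_Q\{Km(\xi)\}$. If $\alpha=\alpha(P)$ and $G_P(\xi)=0$, then $u_1u_2=u_3=0$, so $\xi=\dot\xi$. We have $\|G_P(\xi_n)\|\le\Delta_n+Cd_n$, and $G_P(\widetilde\xi)=o_p(1)$ by \eqref{ulln} and \eqref{basic}. By compactness, $\xi_n\to\dot\xi$ and $\widetilde\xi\to\dot\xi$.

The derivative of $G_P$ at $\dot\xi$ is $h\mapsto E_P(K\,D^Th)$. It is injective because $J$ is nonsingular, so the image of $h$ has norm at least $2c|h|$ for some $c>0$. By \eqref{ulln}, with probability tending to one, the derivative of $G_n$ is within $c$ of this map throughout a small fixed ball about $\dot\xi$. On that ball,
\begin{equation}\label{inj}
\|G_n(\xi)-G_n(\xi')\|\ge c|\xi-\xi'| .
\end{equation}
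By \eqref{basic} and the triangle inequality, $\|G_n(\widetilde\xi)\|\le\|G_n(\xi_n)\|+\lambda_n|\widetilde\xi-\xi_n|$. Hence $(c-\lambda_n)|\widetilde\xi-\xi_n|\le2\|G_n(\xi_n)\|$, and $\widetilde\xi-\xi_n=O_p(\rho_n)$.

\medskip\noindent{\it Proof of asymptotic linearity}

Since $|m|$ is bounded away from zero, so is $\Omega$, for every table. Hence $B(v;\xi,\pi)=D/\Omega$ and its derivative in $\xi$ are bounded and Lipschitz in $(\xi,\pi)$. Put
\[
\psi(\xi)=B\{V;\xi,\widehat\pi(V)\}m(\xi),\qquad \psi_0=B\{V;\dot\xi,\pi(V)\}m(\dot\xi).
\]
By \eqref{ulln}, $\widehat J\to J$. Likewise, uniformly over any shrinking neighborhood of $\dot\xi$,
\[
\Pn\frac{\partial\psi}{\partial\xi^T}\ \to\ E_P\Big(B\frac{\partial m}{\partial\xi^T}\Big)+E_P\Big(m\frac{\partial B}{\partial\xi^T}\Big)=J,
\]
where the second term vanishes by \eqref{cmr}. Conditionally on the set-aside sample, write
\[
\Pn\psi(\xi_n)=(\Pn-E_{Q_n})\psi_0+(\Pn-E_{Q_n})\{\psi(\xi_n)-\psi_0\}+E_{Q_n}\psi(\xi_n).
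\]
The last term is $O(\Delta_n)$, because $B$ is a bounded function of $V$. The middle term is $o_p(n^{-1/2})$, because $E_{Q_n}|\psi(\xi_n)-\psi_0|^2=o_p(1)$ by \eqref{pihat}, $d_n\to0$ and $\xi_n\to\dot\xi$. Expanding $\Pn\psi(\widetilde\xi)$ about $\xi_n$ shows that the update in Step 4 has length $O_p(\rho_n)=o_p(\lambda_n)$. It is therefore taken with probability tending to one, and
\[
\widehat\xi-\xi_n=-J^{-1}(\Pn-E_{Q_n})\psi_0+o_p(n^{-1/2})+O_p(\Delta_n).
\]
As $n_0=o(n)$, we may replace $\Pn$ by the average over all $n$ observations. Finally, $\psi_0$ is bounded and its variance under $Q_n$ tends to $E_P(\psi_0\psi_0^T)=J$. The Lindeberg theorem completes the proof of (c). \qed

\medskip\noindent{\it Proof of openness in Theorem \ref{thm:generic}(a)}

Let $Q_n\in\Mp$ converge to a nondegenerate $P$. We showed above that every sequence of representations of $Q_n$ converges to $\dot\xi$. Inequality \eqref{inj} holds for $G_{Q_n}$ when $n$ is large, by the same argument. So the representation of $Q_n$ is eventually unique and interior. Its matrix $J$ converges to that of $P$ by \eqref{tables}, and is eventually nonsingular. \qed

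\section{Two lemmas on mixtures}

From now on $P$ satisfies (P), and all laws have the same atomless marginal $\mu$ for $V$. The first lemma is a version of the random partition argument of Ritov and Bickel (1990) and Robins and Ritov (1997).

\begin{lemma}\label{lem:rand}
Let $\bar Q$ have tables $\sum_{j=1}^kq_j(v)\pi_j(v)$, where the $\pi_j$ are measurable tables and the $q_j$ are measurable probability weights. Fix $\eta>0$. Let $\mathcal Q$ consist of the laws with tables $\pi_{j(v)}(v)$, where $j(\cdot)$ is measurable and $\mu\{j(V)\ne1\}\le E\{1-q_1(V)\}+\eta$. Then, for every $n$ and every bounded measurable $f=f(O_1,\dots,O_n)$,
\begin{equation}\label{dom}
\sup_{Q\in\mathcal Q}E_Qf\ge E_{\bar Q}f .
\end{equation}
\end{lemma}

\begin{proof}
Partition $\mathbb R^d$ into $N$ sets of probability $1/N$, and draw independent uniform variables $U_1,\dots,U_N$. On the $i$th set, let $j(v)$ be the least $j$ with $U_i\le q_1(v)+\dots+q_j(v)$. This defines a random law $Q$. Given $V_1,\dots,V_n$ in distinct sets, the labels $j(V_i)$ are independent with probabilities $q_j(V_i)$. So the average of $Q^n$ is within $n^2/N$ of $\bar Q^n$ in total variation.

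The quantity $\mu\{j(V)\ne1\}$ is a sum of $N$ independent variables in $[0,1/N]$, and its mean is $E(1-q_1)$. By Chebyshev's inequality, $Q\notin\mathcal Q$ with probability at most $1/(N\eta^2)$. Let $N\to\infty$.
\end{proof}

The table with $u=0$ satisfies all of \eqref{target}--\eqref{ps}, so its cells are bounded below uniformly in $(v,\xi)$. We may therefore fix $c_0,\sigma_\Xi>0$ such that every point with $|u|\le c_0$ is a table with cells at least $\sigma_\Xi$.

\begin{lemma}\label{lem:axes}
Let $\xi$ represent $P$. There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\xi'\in\Xi$ satisfy $|\xi'-\xi|\le\delta$. Let $\bar Q$ have tables $\bar\pi$ with $|\bar\pi-\pi|\le\delta$ and $E_{\bar\pi}m(\xi')=0$. Then
\[
\bar\pi=(1-q)\pi_1+q\pi_2,\qquad 0\le q\le C\delta,\qquad |\pi_1-\pi|\le C\delta,
\]
where $\pi_1$ and $\pi_2$ each lie on one of the two axes for $\xi'$ and have cells at least $\min(\sigma-C\delta,\sigma_\Xi)$. Consequently \eqref{dom} holds for a set $\mathcal Q$ of laws that are represented by $\xi'$, obey this bound on cells, and satisfy $\|Q-P\|\le C\delta$.
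\end{lemma}

\begin{proof}
The coordinates $(u_1,u_2,0)$ of $\bar\pi$ for $\xi'$ are within $C\delta$ of those of $\pi$ for $\xi$. Hence $\min(|u_1|,|u_2|)\le C\delta$. Where $|u_2|\le|u_1|$, put $q=|u_2|/c_0$ and write
\[
(u_1,u_2,0)=(1-q)\Big(\frac{u_1}{1-q},0,0\Big)+q\,(0,c_0\operatorname{sign}u_2,0).
\]
Elsewhere, exchange the first two coordinates. The first table on the right is within $C\delta$ of $\bar\pi$, and hence of $\pi$. The second has cells at least $\sigma_\Xi$. Now apply Lemma \ref{lem:rand} with $\eta=\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}

\noindent{\it Proof of the local minimax bound}

For $\xi$ near any representation of $P$, put $M_\xi(V)=E_P\{m(\xi)\mid V\}$ and define $\bar Q_\xi$ by
\begin{equation}\label{tilt}
\frac{d\bar Q_\xi}{dP}=1-\frac{M_\xi(V)\{m(\xi)-M_\xi(V)\}}{\operatorname{Var}_P\{m(\xi)\mid V\}} .
\end{equation}
At the representation, $M_\xi=0$ and the denominator equals $\Omega$, which is bounded below. So for nearby $\xi$, the right side is positive and has bounded first and second derivatives in $\xi$. Its conditional mean given $V$ is one, and direct calculation gives $E_{\bar Q_\xi}\{m(\xi)\mid V\}=0$.

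The family $\{\bar Q_\xi\}$ is thus differentiable in quadratic mean at $\dot\xi$, with score $-Dm/\Omega$ and nonsingular information $J$. For such a family, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that
\[
\sup_I\ \liminf_{n\to\infty}\ \max_{h\in I}\ E_{\bar Q_{\dot\xi+h/\sqrt n}}\,\ell[n^{1/2}\{\bar\alpha_n-\alpha(P)\}-h_\alpha]\ \ge\ \mathcal R(P),
\]
where $I$ ranges over finite sets. Fix $I$, and apply Lemma \ref{lem:axes} with $\xi'=\dot\xi+h/\sqrt n$ and $\delta$ of order $n^{-1/2}$. Each expectation above is at most the supremum of the risk over laws represented by $\xi'$ and within $O(n^{-1/2})$ of $P$. These laws belong to $\mathcal N(\epsilon_n)$ for large $n$, which proves the lower bound. Note that this argument does not use uniqueness of the representation.

For attainment, apply Theorem \ref{thm:main}(c) to a sequence $Q_n\in\mathcal N(\epsilon_n)$ whose risks are within $1/n$ of the supremum.

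\medskip\noindent{\it Proof of the bound at a fixed law}

Fix $0<\sigma_0<\min(\sigma,\sigma_\Xi)$. Let $\mathcal X$ be the set of pairs $(Q,\xi)$ such that $\xi$ represents $Q$ and the cells of $Q$ are at least $\sigma_0$. Give it the metric $\|Q-Q'\|+|\xi-\xi'|$. The defining conditions are preserved under almost everywhere limits, so $\mathcal X$ is complete. The matrix $J$ and the risks $f_n(Q,\xi)=E_Q\ell\{n^{1/2}(\bar\alpha_n-\alpha)\}$ are continuous on $\mathcal X$. Choose an open ball $\mathcal U$ about $(P,\dot\xi)$, of radius less than $\epsilon$, on which $\xi$ is interior, $J$ is nonsingular, and the corresponding Gaussian risk exceeds $\mathcal R(P)-\epsilon/2$.

If (b) fails, then $\mathcal U$ is covered by the closed sets
\[
\mathcal F_N=\{f_n\le\mathcal R(P)-\epsilon\text{ for all }n\ge N\},\qquad N=1,2,\dots
\]
By Baire's theorem, some $\mathcal F_N$ contains a nonempty open set $\mathcal U'\subset\mathcal U$. Take a pair in $\mathcal U'$ and multiply its coordinates $u(v)$ by a constant slightly less than one. The new pair is still in $\mathcal U'$, and its cells have a lower bound strictly above $\sigma_0$.

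Apply the proof of (a) at this pair. By the bound on cells in Lemma \ref{lem:axes}, for each finite $I$ all the alternatives used there lie in $\mathcal U'$ when $n$ is large. Hence $\liminf_n\sup_{\mathcal U'}f_n\ge\mathcal R(P)-\epsilon/2$. This contradicts $\mathcal U'\subset\mathcal F_N$. \qed

\section{Proof of Theorem \ref{thm:nec}}

We construct two laws to which Lemma \ref{lem:axes} applies with $\delta$ of order $n^{-1/2}$, and whose values of $\alpha$ are $2Ln^{-1/2}$ apart. Suppose that their chi-squared divergence is $\chi^2$. Their $n$-fold products are then within $(n\chi^2)^{1/2}$ in total variation. Under one of them, $\bar\alpha_n$ misses the corresponding $\alpha$ by at least $Ln^{-1/2}$ with probability at least $\{1-(n\chi^2)^{1/2}\}/2$. Lemma \ref{lem:axes} transfers this bound to $\mathcal N(\epsilon_n)$. It therefore suffices to make $\limsup n\chi^2$ arbitrarily small.

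\medskip\noindent{\it A unique representation with singular information}

Here $P\notin\Mun$. As shown in Section \ref{sec:pfgeneric}, a nonzero null vector $h$ of $J$ has $h_\alpha\ne0$. Scale it so that $|h_\alpha|=2L$, and put $\xi_n=\dot\xi+n^{-1/2}h$. Since $h^TD=0$, we have $M_{\xi_n}=O(n^{-1})$ uniformly in $v$. The laws $P$ and $\bar Q_{\xi_n}$ of \eqref{tilt} then have $\chi^2=O(n^{-2})$.

\medskip\noindent{\it More than one representation}

Let $\xi\ne\xi'$ represent $P$, and write $m=m(\xi)$ and $m'=m(\xi')$. They share the same $H=H\{\alpha(P)\}$. In the basis $1,A,H,AH$,
\[
m=AH-b_\xi A-e_\xi H+e_\xi b_\xi ,
\]
and similarly for $m'$. By (C), $(e_\xi,b_\xi)\ne(e_{\xi'},b_{\xi'})$ almost surely. So $m$ and $m'$ are linearly independent functions of $(A,Y)$ for almost every $v$. With expectations under $P$, put
\[
r=m'-m\,E(mm'\mid V)/E(m^2\mid V).
\]
Then $r$ is bounded, $E(r\mid V)=E(rm\mid V)=0$, and $E(rm'\mid V)=E(r^2\mid V)>0$.

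Fix $\eta>0$ and let $F=\{v:E(r^2\mid V=v)\ge\eta\}$. Obtain $\xi_n$ from $\xi'$ by moving $\alpha$ a distance $2Ln^{-1/2}$. For large $n$, $\xi_n\in\Xi$ because $\alpha(P)$ is interior. Define
\[
\frac{d\bar Q}{dP}=1-1_F(V)\,\frac{M_{\xi_n}(V)\,r}{E\{r\,m(\xi_n)\mid V\}} .
\]
For large $n$ the denominator is at least $\eta/2$ on $F$. So $\bar Q$ is a law whose tables are uniformly within $O(n^{-1/2})$ of $\pi$. It satisfies $E_{\bar Q}(m\mid V)=0$ everywhere, and $E_{\bar Q}\{m(\xi_n)\mid V\}=0$ on $F$.

Let $\bar Q'$ have the tables of $\bar Q$ on $F$, and those of $\bar Q_{\xi_n}$ from \eqref{tilt} off $F$. Lemma \ref{lem:axes} applies to $\bar Q$ with parameter $\xi$. It also applies to $\bar Q'$ with parameter $\xi_n$, starting from the representation $\xi'$. The two laws differ only off $F$, where $\bar Q$ agrees with $P$. Hence $n\chi^2\le CL^2\mu(F^c)$, with $C$ independent of $\eta$. Finally, $\mu(F^c)\to0$ as $\eta\to0$. \qed

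\section{Proof of Theorem \ref{thm:max}}

Obtain $\xi'=(\alpha',\beta,\gamma)$ from $\xi$ by moving $\alpha$ a small distance $t$, and use the coordinates for $\xi'$. The table $\pi$ of $P$ then has $|u_3|\le Ct$. Consider the two tables with
\[
\theta=\alpha'^TW,\qquad e=e^\dagger,\qquad \phi=\beta^TZ\pm1 .
\]
By \eqref{cov}, their third coordinates equal $(e^\dagger-e_\xi)(p_0-b_{\xi'})$. These have opposite signs and are bounded away from zero. At each $v$, choose one of the two tables, $\pi_3$, whose third coordinate $u_3^\dagger$ satisfies $u_3u_3^\dagger\ge0$. Put $q_3=u_3/u_3^\dagger$, so that $0\le q_3\le Ct$.

The table $\bar\pi=(\pi-q_3\pi_3)/(1-q_3)$ has third coordinate zero and is within $Ct$ of $\pi$. Decomposing it by Lemma \ref{lem:axes} gives
\[
\pi=q_1\pi_1+q_2\pi_2+q_3\pi_3,\qquad 1-q_1\le Ct,\qquad |\pi_1-\pi|\le Ct,
\]
with $\pi_1$ and $\pi_2$ on the axes for $\xi'$.

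Apply Lemma \ref{lem:rand} with $\bar Q=P$ and $\eta=t$. Every $Q\in\mathcal Q$ belongs to $\M^\dagger$, has $\alpha(Q)=\alpha'$, and satisfies $\|Q-P\|\le Ct$. Its tables leave the axes with probability at most $Ct$, so $\Delta(Q)\le Ct$. By \eqref{dom},
\[
\sup_{Q\in\mathcal Q}Q(|\bar\alpha_n-\alpha'|\ge t/2)\ \ge\ P(|\bar\alpha_n-\alpha'|\ge t/2)\ \ge\ 1-P\{|\bar\alpha_n-\alpha(P)|\ge t/2\}.
\]
Since $P$ is itself among the laws in the theorem, the bound $1/2$ follows. For the alternative $\phi^\dagger$, repeat the argument with the two tables given by $\theta=\alpha'^TW$, $\phi=\phi^\dagger$ and $e=\expit(\gamma^TX\pm1)$. \qed

\end{document}
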